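\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}

\title{\LARGE\bf A Short Proof of the Decay Estimate for Convection-Enabled
Control of a 2D Channel Flow, with a Sign Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fluid that crosses a wall carries kinetic energy with it. Belhadjoudja,
Krsti\'c, and Witrant used this effect to design a blowing and suction
feedback for the Navier-Stokes equations in a periodic two-dimensional
channel. Their theorem states that, along strong closed-loop solutions, the
$L^2$ energy of the deviation from a Poiseuille profile decays at a
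prescribed exponential rate, whatever the Reynolds number. We prove this
theorem, with one sign in the feedback corrected and no added hypothesis, by
applying the divergence theorem once and expanding one cube. The correction
is necessary: we construct a smooth steady flow that contradicts the
statement as printed. The theorem is an estimate on the interval of existence
of a solution, and we also show that this interval is bounded unless the flow
starts at the equilibrium.
\end{abstract}

\section{Introduction}

A perturbation of a channel flow exchanges energy with the background shear,
loses energy to viscosity, and gains or loses energy through the walls. At
high Reynolds numbers viscosity cannot offset the shear, and a boundary
controller has to remove the excess through the walls.

Many designs work with the equations linearized about the Poiseuille profile;
see \cite{book} and, more recently, \cite{fredholm}. The nonlinear equations
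are treated in \cite{balogh}, for small Reynolds numbers. For scalar
equations, convection produces a boundary term that is cubic in the input.
This term is exploited for Burgers' equation in \cite{burgers}, and it leads
to the Cardano-Lyapunov formula of \cite{cardano}. Belhadjoudja, Krsti\'c,
and Witrant \cite{source} carry that formula over to the channel, at any
Reynolds number. Their proof, the only one we know of, occupies equations
(24)--(65) of \cite{source}. It integrates the diffusion, pressure, and
convection terms by parts, one component at a time, and evaluates each of the
two nonlinear integrals in two ways. It then counts the real roots of a
cubic, with a separate argument about the pressure when the error vanishes.

Here we give a proof in four displayed formulas. Three choices make it short.
First, the transporting velocity is not split into equilibrium and error, so
that all the transport terms form a single divergence. Second, viscosity is
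written in terms of vorticity, so that its flux through the walls contains
the tangential velocity as a factor and vanishes. Third, we only check that
Cardano's expression is a root, which needs neither uniqueness of the root nor
a case distinction. No result of \cite{source} is used. The calculation also
shows that the feedback in \cite{source} is printed with the wrong sign. We
prove the theorem with the sign corrected, and in Section~\ref{sec:example},
on which the proof does not depend, we disprove the printed version.

The tools are classical. The balance below is the Reynolds-Orr identity
\cite{serrin} with its boundary flux retained, and the vorticity form of the
viscous term is standard. Balances for the total kinetic energy with the same
wall flux are used by Bewley \cite{bewley}, by Fukagata, Sugiyama, and Kasagi
\cite{fukagata}, and by Floryan \cite[Equation 11]{floryan}. The algebraic
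step is the usual verification of Cardano's formula, with the bound on the
radicand from \cite[Equation 32]{cardano}. The controller is due to
\cite{source}. Our contribution is the reduction of the proof to these two
identities, together with the correction, the counterexample, and
Remark~\ref{rem:life} on the lifespan of solutions.

\textbf{Notation.} We set $\Omega:=(0,L_x)\times(0,L_y)$, and write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\Omega)$. The subscripts $x,y,t$ denote derivatives, and the subscripts
$1,2$ denote components. The Laplacian acts componentwise. Cube roots are
real. Equation numbers in cited papers refer to their arXiv versions.

\section{Problem Statement and Main Result}

\subsection{Problem statement}

Let $L_x,L_y,R>0$ and $a,b\geq0$. The velocity $\bW=(U,V)^\top$ and the
pressure $P$ satisfy, in $\Omega$,
\begin{equation}\label{nse}
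\bW_t+(\bW\cdot\nabla)\bW+\nabla P=\tfrac1R\Delta\bW,\quad
\nabla\cdot\bW=0,
\end{equation}
with the boundary conditions
\begin{align}
U(x,0,t)&=U(x,L_y,t)=0,\label{noslip}\\
(U,V,V_x)(0,y,t)&=(U,V,V_x)(L_x,y,t),\label{per}\\
P(0,y,t)&=P(L_x,y,t)+aL_x,\label{drop}\\
V(x,0,t)&=-V(x,L_y,t)=F(x)\psi(t).\label{act}
\end{align}
The target is the Poiseuille flow
\[
\bar U(y):=\tfrac R2ay(L_y-y),\quad \bar V:=0,\quad \bar P(x):=-ax+b.
\]
The regulation error and its energy are
\begin{gather*}
\bw=(u,v)^\top:=(U-\bar U,V)^\top,\qquad p:=P-\bar P,\\
E:=\tfrac12\|\bw\|^2.
\end{gather*}

The term \emph{strong solution} is not defined in \cite{source}, and we give
it its usual meaning. On $[0,T)$, with $0<T\leq\infty$, we require
$\bW\in C([0,T);L^2)$ and, locally in $(0,T)$,
\[
\bW\in L^2_tH^2\cap H^1_tL^2,\qquad P\in L^2_tH^1.
\]
The equations, the boundary conditions, and the feedback law hold for almost
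every $t$. Classical solutions are included.

\subsection{Main result}

The following is \cite[Theorem 1]{source}, with the sign of $\psi$ corrected.

\begin{theorem}\label{thm}
Let $\alpha>0$, and choose $(F,\psi)$ in this way.
\begin{itemize}
\item $F$ satisfies $F(0)=F(L_x)$, $F'(0)=F'(L_x)$,
\[
\int_0^{L_x}\!F\,dx=0,\quad\text{and}\quad
m:=\sqrt[3]{\int_0^{L_x}\!F^3\,dx}\neq0.
\]
\item The input is
\begin{equation}\label{law}
\psi:=\Psi/m,
\end{equation}
where $\Psi:=A_++A_-$ and
\begin{align}
A_\pm&:=\sqrt[3]{-\frac q2\pm\sqrt{\frac{q^2}4+\frac{\beta^3}{27}}},
\label{radicals}\\
\beta&:=\frac1m\int_0^{L_x}\!F(x)\big[p(x,0)+p(x,L_y)\big]dx,\label{beta}\\
q&:=\Gamma+\frac{2\sqrt3}9|\beta|^{3/2},\label{q}\\
\Gamma&:=\alpha E+\big|\langle\bar U'u,v\rangle\big|.\label{gamma}
\end{align}
\end{itemize}
Then every strong solution of \eqref{nse}--\eqref{act} on $[0,T)$,
$T\leq\infty$, satisfies $E(t)\leq E(0)e^{-\alpha t}$ for all $t\in[0,T)$.
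\end{theorem}

\begin{remark}
Equation (16) of \cite{source} reads $\psi=-\Psi/m$. The pressure and
convection integrals (39) and (54) of that paper are correct, but they enter
$\dot E$ with a minus sign, which is lost in its equation (58). Instead of
changing the formula for $\psi$, one may equivalently keep it and replace
$F\psi$ by $-F\psi$ in \eqref{act}.
\end{remark}

\section{Proof of the Main Result}

\subsection{Error dynamics}

Let $\omega:=v_x-u_y$. Since $u_x+v_y=0$, we have
$\Delta\bw=(-\omega_y,\omega_x)^\top$. Since $\bar U''/R=\bar P'$, equation
\eqref{nse} becomes
\begin{equation}\label{error}
\bw_t+(\bW\cdot\nabla)\bw+\nabla p
+\frac1R\begin{pmatrix}\omega_y\\-\omega_x\end{pmatrix}
=-\begin{pmatrix}\bar U'v\\0\end{pmatrix}.
\end{equation}

\subsection{$L^2$ energy identity}

Take the dot product of \eqref{error} with $\bw$. The fields $\bW$ and $\bw$
are divergence-free, and
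$u\omega_y-v\omega_x=(u\omega)_y-(v\omega)_x+\omega^2$. Hence
\begin{equation}\label{local}
\begin{gathered}
\big(\tfrac12|\bw|^2\big)_t+\nabla\cdot\bJ
=-\bar U'uv-\tfrac1R\omega^2,\\
\bJ:=\tfrac12|\bw|^2\,\bW+p\,\bw+\tfrac1R\omega\,(-v,u)^\top.
\end{gathered}
\end{equation}
By \eqref{per} and \eqref{drop}, the functions $u$ (hence $u_y$), $v$, $v_x$,
and $p$ agree at $x=0$ and $x=L_x$, so the fluxes through the two ends
cancel. On the walls $u=0$, so $J_2=\frac12v^3+pv$, with $v=F\psi$ at the
bottom and $v=-F\psi$ at the top. Integrating \eqref{local} over $\Omega$
gives\footnote{For a strong solution and almost every $t$, each term of $\bJ$
is a product of two $H^1$ functions, because $H^2(\Omega)$ is an algebra.
Thus $\bJ\in W^{1,1}(\Omega)$, and the divergence theorem applies. Also, $E$
is continuous on $[0,T)$ and locally absolutely continuous on $(0,T)$, with
$\dot E=\langle\bw,\bw_t\rangle$.}, for any input $\psi$,
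\begin{equation}\label{balance}
\boxed{\dot E+\tfrac1R\|\omega\|^2+\langle\bar U'u,v\rangle
=(m\psi)^3+\beta\,m\psi.}
\end{equation}

\subsection{The cubic equation}\label{sec:cubic}

As $\Gamma\geq0$, \eqref{q} gives $q^2/4\geq|\beta|^3/27$, so $A_\pm$ are
real. By \eqref{radicals}, $A_+^3+A_-^3=-q$ and $A_+A_-=-\beta/3$. Therefore
\begin{equation}\label{cubic}
\Psi^3=A_+^3+A_-^3+3A_+A_-\Psi=-q-\beta\Psi.
\end{equation}
With $m\psi=\Psi$, the right-hand side of \eqref{balance} is thus
$-q\leq-\Gamma$, and \eqref{gamma} yields $\dot E\leq-\alpha E$. So
$e^{\alpha t}E(t)$ is nonincreasing, which proves Theorem~\ref{thm}.
\hfill$\blacksquare$

\section{Counterexample for the Printed Sign}\label{sec:example}

We now show that the correction cannot be avoided.

\begin{proposition}\label{prop}
Let $L_x=2\pi$, $L_y=\pi$, $R=1$, $a=b=0$, and $F(x)=2\cos x+\cos2x$. For
some $\alpha>0$, the system \eqref{nse}--\eqref{act}, with $\psi=-\Psi/m$ in
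place of \eqref{law}, has a smooth time-independent solution with $E>0$. This
solution violates $E(t)\leq E(0)e^{-\alpha t}$ for every $t>0$.
\end{proposition}

Here $\bw=\bW$, and we regard $\Omega$ as the cylinder
$(\mathbb R/2\pi\mathbb Z)\times(0,\pi)$. Note that $-\frac32\leq F\leq3$,
$\int F=0$, $\int F^2=5\pi$, and $m^3=6\pi$, so $F$ is admissible. We build a
steady flow with $\psi=1$ by Leray's method of lifting the boundary data. We
then choose $\alpha$ so that the feedback returns this input.

\subsection{An a priori bound}

Let $G:=2\sin x+\frac12\sin2x$, so that $G'=F$. The field
$\bB:=(G\sin y,\,F\cos y)^\top$ is divergence-free and has the required wall
values. Direct computation gives
\begin{gather*}
(\bB\cdot\nabla)\bB=\tfrac12\nabla\big(G^2-5\sin^2y\big)+(0,f)^\top,\\
f:=\tfrac14(\cos3x-9\cos x)\sin2y,\\
\|\nabla\bB\|^2=\tfrac{89}8\pi^2,\qquad \|f\|^2=\tfrac{41}{16}\pi^2.
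\end{gather*}

Let $\mathcal V$ be the space of divergence-free $H^1$ fields on the cylinder
that vanish on the walls. Call a field \emph{symmetric} if its first
component is odd in $x$ and even about $y=\pi/2$, and its second component is
even in $x$ and odd about $y=\pi/2$. The field $\bB$ is symmetric. Let
$\bz\in\mathcal V$ be symmetric. Then:
\begin{itemize}
\item $z_1$ vanishes at $y=0,\pi$, and $\int_0^\pi z_1\,dy=0$, since this
integral is both constant and odd in $x$;
\item $z_2$ vanishes at $y=0,\pi/2,\pi$;
\item $\int_0^{2\pi}z_2\,dx=0$, since this integral is constant in $y$.
\end{itemize}
The one-dimensional Wirtinger and Poincar\'e inequalities apply with the
constants $4$, $4$, and $1$, respectively, and give
\begin{align}
\|\nabla\bz\|^2&=\|\partial_yz_1\|^2+2\|\partial_yz_2\|^2
+\|\partial_xz_2\|^2\nonumber\\
&\geq4\|z_1\|^2+9\|z_2\|^2.\label{poincare}
\end{align}
From $\frac32|z_1z_2|\leq\frac12z_1^2+\frac98z_2^2$ and the bounds on $F$, we
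also have
\begin{align}
\bz\cdot(\bz\cdot\nabla)\bB
&=(z_1^2-z_2^2)F\sin y-\tfrac32z_1z_2\sin2x\cos y\nonumber\\
&\geq-2z_1^2-\tfrac{33}8z_2^2.\label{strain}
\end{align}

Put $\bw:=\bB+\bz$ and, for $\bh\in\mathcal V$,
\[
N(\bz;\bh):=\langle\nabla\bw,\nabla\bh\rangle
+\langle(\bw\cdot\nabla)\bw,\bh\rangle.
\]
The field $\bz$ is orthogonal to gradients and to $(\bw\cdot\nabla)\bz$. By
\eqref{poincare} and \eqref{strain},
\begin{align}
2N(\bz;\bz)&=\|\nabla\bw\|^2-\|\nabla\bB\|^2+\|\nabla\bz\|^2\nonumber\\
&\quad+2\langle(\bz\cdot\nabla)\bB,\bz\rangle+2\langle f,z_2\rangle
\nonumber\\
&\geq\|\nabla\bw\|^2-\|\nabla\bB\|^2+\tfrac34\|z_2\|^2-2\|f\|\|z_2\|
\nonumber\\
&\geq\|\nabla\bw\|^2-K,\label{coercive}
\end{align}
where $K:=\|\nabla\bB\|^2+\frac43\|f\|^2=\frac{349}{24}\pi^2<144$.

\subsection{The steady flow}

We use Galerkin's method, as in \cite[Chapter II, Section 1]{temam}. Take
increasing finite-dimensional spaces of symmetric fields whose union is dense
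in the symmetric part of $\mathcal V$. By \eqref{coercive}, $N(\bz;\bz)>0$ on
large spheres. Brouwer's theorem then gives, in each space, a field $\bz^n$
such that $N(\bz^n;\cdot)$ vanishes on that space, and \eqref{coercive} gives
$\|\nabla(\bB+\bz^n)\|^2\leq K$. A subsequence converges weakly in $H^1$ and
strongly in $L^4$. Its limit $\bz$ satisfies $\|\nabla\bw\|^2\leq K$ and
$N(\bz;\bh)=0$ for all symmetric $\bh\in\mathcal V$.

Since $\bw$ is symmetric, $N(\bz;\cdot)$ is invariant under the reflections
of vector fields in $x=0$ and in $y=\pi/2$. Averaging over the group they
generate shows that $N(\bz;\bh)=0$ for every $\bh\in\mathcal V$. So $\bw$ is
a weak steady solution, and de Rham's theorem provides a pressure on the
cylinder, that is, a periodic pressure. Finally, in two dimensions, an $H^1$
steady solution with smooth boundary and smooth Dirichlet data is smooth up
to the boundary, as is its pressure \cite[Chapter II, Section 1]{temam}.

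\subsection{Closing the loop}

Let $D:=\|\omega\|^2$. The identity
$|\nabla\bw|^2-\omega^2=2(uv_x)_y-2(uv_y)_x$ shows that
$D=\|\nabla\bw\|^2<144$. By the Cauchy-Schwarz inequality in $y$,
\[
D\geq\|v_y\|^2\geq\frac1\pi\int_0^{2\pi}(2F)^2dx=20>m^3.
\]
In particular, $E>0$. For our steady flow, \eqref{balance} reads
$D=m^3+\beta m$. Hence
\[
0<\frac\beta{m^2}=\frac D{6\pi}-1<\frac{24}\pi-1<\frac{27}4,
\]
and so $\frac{2\sqrt3}9\beta^{3/2}<\beta m<D$. We may therefore choose
\[
\alpha:=\frac1E\Big(D-\frac{2\sqrt3}9\beta^{3/2}\Big)>0.
\]
Then $q=D=m^3+\beta m$, so $-m$ is a root of the strictly increasing
polynomial $s^3+\beta s+q$. By \eqref{cubic}, so is $\Psi$. Thus
$-\Psi/m=1=\psi$, which proves Proposition~\ref{prop}.\hfill$\blacksquare$

\section{Conclusion and Outlook}

Once its sign is corrected, the theorem of \cite{source} follows from the
energy identity \eqref{balance} and the algebraic identity \eqref{cubic}.
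Neither \cite[Theorem 1]{source} nor Theorem~\ref{thm} asserts that
closed-loop solutions exist. The following remark explains why we allowed
$T<\infty$ as well as $T=\infty$.

\begin{remark}\label{rem:life}
In the setting of Theorem~\ref{thm}, $E(0)>0$ forces $T<\infty$. Indeed, the
arithmetic-geometric mean inequality gives
$|\beta\Psi|\leq|\Psi|^3+2(|\beta|/3)^{3/2}$, so \eqref{q} and \eqref{cubic}
imply $\alpha E\leq\Gamma\leq2|\Psi|^3$. Fix a smooth periodic function
$\varphi(x)$ with $\int_0^{L_x}F\varphi\,dx=1$. Integrating
$\nabla\cdot(\varphi\bw)$ over $\Omega$ gives
$\langle u,\varphi'\rangle=-2\psi$. Hence $\alpha E\leq CE^{3/2}$, with $C>0$
depending only on $F$ and $\Omega$. As $E$ is continuous and $E(0)>0$, it
follows that $E\geq(\alpha/C)^2$ on $[0,T)$. By Theorem~\ref{thm},
$T\leq\alpha^{-1}\log\big(C^2E(0)/\alpha^2\big)$.
\end{remark}

A natural next step is to modify the feedback so that it still uses the cubic
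wall flux in \eqref{balance} and also admits nontrivial strong solutions for
all time.

\end{document}
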